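# Random Scaling Meets a Clock: The Fixed Last-Iterate Error of β-FTRL and Clip-Free FTRL Is Unavoidable in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The discounted-to-nonconvex conversion turns Adam-type online learners into optimizers whose optimal guarantees hold at a random round. A recent analysis of the final round of β-FTRL left an error that does not decay with the horizon. We show that this error is necessary, and determine how randomizing the output reduces it for clip-free learners. Let $\epsilon_*=\min\{G,\lambda^{1/3}\Delta^{2/3}\}$, where $G$ is the Lipschitz constant, $\Delta$ the initial gap and $\lambda$ the stationarity parameter.

First, consider β-FTRL with learning rate at least its clipping radius, which includes the standard version. For every horizon, discount factor, deterministic schedule and deterministic average of the iterates, a bounded, uniformly smooth function on $\mathbb R^2$ forces error $\Omega(\epsilon_*)$ with exact gradients. This order is tight for long horizons.

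Second, consider any clip-free learner that combines past gradients with nonnegative coefficients depending continuously on their norms, the newest coefficient being positive. If the output is drawn independently of the run from $k$ fixed averages with probabilities $p$, the worst-case error in dimension $k+1$ is $\Omega(\epsilon_*\|p\|_3)$. When $\lambda^{1/3}\Delta^{2/3}\le G$, a learner in this class matches the bound for every $p$ once the horizon is long enough. In particular, $\Theta(T^{3/7})$ candidate outputs are necessary and sufficient for this class to reach the optimal rate $T^{-2/7}$.

## 1 Introduction

Online learning gives one of the few explanations of Adam (Kingma & Ba, 2015) that requires neither convexity nor smoothness. An online learner proposes each increment, the increment is multiplied by an exponential random variable, and small discounted regret yields approximate stationarity (Cutkosky et al., 2023; Zhang & Cutkosky, 2024). With the learner β-FTRL, this produces a clipped form of Adam with the optimal rate $T^{-2/7}$ (Ahn & Cutkosky, 2024). The guarantee concerns a moving average taken at a uniformly random round, whereas practitioners keep the final model.

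The paper *Online Learning Meets Adam* (Anonymous) addresses this discrepancy. It introduces clip-free FTRL, and separately bounds the stationarity error of β-FTRL at the end of the run by
$$O(\lambda+\Delta)+24(G+\sigma)/\sqrt T .$$
Its authors leave open whether the first term reflects a limitation of the learner or a missing assumption on the objective.

Their tuning lets the iterates travel only a bounded expected distance, so some fixed error is to be expected. The real question is whether another tuning removes it, and the random scaling gives a reason for hope. After $T$ steps of size $D$ in one direction, the position is uncertain by about $D\sqrt T$. When this is large, an objective fixed in advance seems unable to place a steep region at the endpoint.

We show that it can. One coordinate can count the steps exactly, with high probability, and release the iterate onto a slope at a prescribed round. Our contributions are as follows.

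- **The fixed error of β-FTRL is necessary.** When the learning rate is at least the clipping radius, no discount factor, deterministic schedule or deterministic averaging avoids error $\Omega(\epsilon_*)$ (Theorem 4.2). The example is two-dimensional and bounded. It has exact gradients and uniformly bounded second and third derivatives, so none of these extra assumptions removes the error.
- **Concentrating the output has an exact price.** For clip-free norm-adaptive learners (Definition 3.1), an output chosen independently of the run with probabilities $p$ has worst-case error $\Omega(\epsilon_*\|p\|_3)$ (Theorem 5.2). The class contains clip-free FTRL with any momentum factors. The bound is attained within the class for long horizons when $\lambda^{1/3}\Delta^{2/3}\le G$ (Theorem 5.3).
- **The obstruction extends to other learners.** The same lower bound holds for the iterates of randomly scaled coordinatewise Adam with a positive stabilizer. A weaker bound, using a noisy oracle, holds for every clipped norm-adaptive learner.

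### 1.1 Related work

Ahn et al. (2024) identified Adam with discounted FTRL. Xie et al. (2026) analyze clipped Adam and a damped clip-free variant, and Liu (2026) proves a $T^{-2/13}$ rate at a random round for randomly scaled Adam. Our matching upper bound combines the block outputs of Cutkosky et al. (2023) with the unconstrained momentum of Zhang & Cutkosky (2024). Its new ingredient is the tuning for nonuniform $p$.

The closest lower bound is Theorem 1 of Drori & Shamir (2020). They use the intermediate value theorem to place the output of a deterministic, continuous algorithm on a sigmoid-shaped slope, and dilute additive noise by raising the dimension. We borrow the slope from them. Their theorem does not apply here, because scale-free learners are discontinuous at zero gradient and a scalar random multiplier is not diluted by dimension. It also does not treat randomly selected outputs.

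Li & Tan (2026) use sparse gradient peaks to exclude pointwise polynomial rates for Muon. Asymptotic last-iterate theorems, such as those of He et al. (2023), concern one fixed objective and are compatible with our finite-horizon bounds.

Our clock resembles a zero-chain (Carmon et al., 2020), with length scales in place of coordinates. Delaying an optimizer through an exponentially small displacement also appears in Du et al. (2017). To hold gradient norms constant we use either a corrugation in the spirit of Nash (1954), or noise in fresh coordinates as in Theorem 2 of Drori & Shamir (2020).

## 2 Preliminaries

Fix $G,\Delta,\lambda>0$ and $\sigma\ge0$. Algorithms may depend on these numbers and on the horizon $T$.

**Assumption 2.1.** *The function $F:\mathbb R^d\to\mathbb R$ is continuously differentiable, $\|\nabla F\|\le G$, and $F(\mathbf x_1)-\inf F\le\Delta$ at the initial point $\mathbf x_1$. Each oracle call uses fresh randomness and returns an unbiased estimate of the gradient with variance at most $\sigma^2$.*

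An exact oracle is admissible for every $\sigma$. Our examples specify $\mathbf x_1$, which loses no generality because $F$ can be translated.

**Definition 2.2** (Zhang & Cutkosky, 2024)**.** *The stationarity error at $\mathbf x$ is*
$$\|\nabla F(\mathbf x)\|^{[\lambda]}=\inf_{\mathbf X:\ \mathbb E\mathbf X=\mathbf x}\Big\{\|\mathbb E\nabla F(\mathbf X)\|+\lambda\,\mathbb E\|\mathbf X-\mathbf x\|^2\Big\}.$$

It is at most $\|\nabla F(\mathbf x)\|$, so our lower bounds also hold for the ordinary gradient norm. Throughout,
$$\epsilon_*=\min\{G,\lambda^{1/3}\Delta^{2/3}\},\qquad R=(\Delta/\lambda)^{1/3},\qquad B=G+\sigma .$$
Thus $\epsilon_*R\le\Delta$ and $\lambda R^2\ge\epsilon_*$. The symbols $c,c_0,C$ denote positive absolute constants.

The first lemma says that a point well inside a slope is far from stationary.

**Lemma 2.3.** *Let $h,\varrho>0$. Suppose $\partial_iF\le h/2$ everywhere, and $\partial_iF(\mathbf x')\le-h/2$ whenever $|\mathbf x'[i]-\mathbf x[i]|\le\varrho$. Then $\|\nabla F(\mathbf x)\|^{[\lambda]}\ge\frac12\min\{h,\lambda\varrho^2\}$.*

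*Proof.* Let $q=\mathbb P(|\mathbf X[i]-\mathbf x[i]|>\varrho)$. The expression in Definition 2.2 is at least $\frac h2(1-2q)_++\lambda\varrho^2q$, which is minimized at $q=0$ or $q=1/2$. □

The second lemma controls the random multipliers.

**Lemma 2.4.** *Let $S=\sum_ta_t\rho_t$, where each $\rho_t\sim\mathrm{Exp}(1)$ and the $a_t\ge0$ are deterministic with sum $\mu$. For $s>0$ we have $\mathbb P(S\ge s)\le\mu/s$. If $\mu>0$, then also $\mathbb P(S\le s)\le4s/\mu$.*

*Proof.* The first bound is Markov's inequality. If $S\le s$, then $\sum_ta_t\mathbf 1\{\rho_t\le2s/\mu\}\ge\mu/2$. This sum has mean at most $2s$, so Markov's inequality gives the second bound. □

## 3 Background: The Conversion and Its Learners

### 3.1 The conversion with a general output rule

We write $\mathbf z_t$ for the increment computed after $\mathbf g_t$. This shifts the usual index by one.

> **Algorithm 1: Conversion with a prescribed output distribution**
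>
> **Input:** $\mathbf x_1$, $T$, a learner, probability vectors $w^{(1)},\dots,w^{(k)}$ on $\{1,\dots,T\}$, and a probability vector $p$ with $k$ positive entries.
>
> **For** $t=1,\dots,T$: query $\mathbf g_t$ at $\mathbf x_t$, obtain $\mathbf z_t$ from the learner, and set $\mathbf x_{t+1}=\mathbf x_t+\rho_t\mathbf z_t$ with i.i.d. $\rho_t\sim\mathrm{Exp}(1)$.
>
> **Return** $\hat{\mathbf x}^{(J)}$, where $\hat{\mathbf x}^{(j)}=\sum_tw^{(j)}_t\mathbf x_t$ and $J\sim p$ is independent of the run.

We call the $\hat{\mathbf x}^{(j)}$ *candidates* and write $\mathrm{Err}=\mathbb E\|\nabla F(\hat{\mathbf x}^{(J)})\|^{[\lambda]}$. The case $k=1$ includes the last iterate and every final exponential moving average (EMA). Ahn & Cutkosky (2024) use $k=T$ and uniform $p$.

For a weight vector $w$, put $W_t=\sum_{s>t}w_s$. Then
$$\sum_tw_t\mathbf x_t=\mathbf x_1+\sum_{t<T}W_t\rho_t\mathbf z_t. \tag{1}$$

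### 3.2 Online learners

Let $\mathrm{clip}_D(\mathbf v)=\mathbf v\min\{1,D/\|\mathbf v\|\}$. With deterministic schedules $\eta_t,D_t>0$, **β-FTRL** plays
$$\mathbf z_t=-\mathrm{clip}_{D_t}\Big(\eta_t\frac{\mathbf M_t}{\sqrt{V_t}}\Big),\qquad \mathbf M_t=\sum_{s\le t}\beta^{t-s}\mathbf g_s,\qquad V_t=\sum_{s\le t}\beta^{2(t-s)}\|\mathbf g_s\|^2,$$
with $\mathbf z_t=0$ if $V_t=0$. The standard version has $\eta_t=D_t=D$.

**Definition 3.1.** *A learner is* norm-adaptive *if, whenever the observed gradients are nonzero,*
$$\mathbf z_t=-\mathrm{clip}_{D_t}\Big(\sum_{s\le t}c_{t,s}\big(\|\mathbf g_1\|,\dots,\|\mathbf g_t\|\big)\,\mathbf g_s\Big).$$
*Here $D_t\in(0,\infty]$ is deterministic, the functions $c_{t,s}\ge0$ are continuous on $(0,\infty)^t$, and $c_{t,t}>0$. The learner is* clip-free *if every $D_t=\infty$.*

Clip-free FTRL is the case
$$c_{t,s}=\frac{\eta(1-\beta)\beta^{t-s}}{\sqrt{(1-\beta_2)\sum_{i\le t}\beta_2^{t-i}\|\mathbf g_i\|^2}},$$
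for any $\beta,\beta_2\in[0,1)$. The class also allows bias corrections, stabilizers and time-varying momentum. It contains SGD with momentum and β-FTRL.

By **coordinatewise Adam** we mean $\mathbf z_t[i]=-\eta_t\hat m_t[i]/(\sqrt{\hat v_t[i]}+\tau)$. Here $\hat m_t,\hat v_t$ are the usual bias-corrected moments with $\beta_1,\beta_2\in[0,1)$, the $\eta_t>0$ are deterministic, and $\tau>0$ is the stabilizer.

Theorem 5.3 of Anonymous is phrased through a distribution on the iterates, and its proof bounds the error at the mean of that distribution, which is the final EMA. Optimizing $D$ in that argument gives the following statement. Appendix A.1 contains a short proof.

**Proposition 3.2.** *Under Assumption 2.1, let $T\ge2$ and run standard β-FTRL with $\beta=1-1/T$ and $D=R/T$. The single candidate with $w_t\propto\beta^{T-t}$ satisfies $\mathrm{Err}\le4\epsilon_*+18B/\sqrt T$.*

## 4 The Fixed Error of β-FTRL

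The idea is to store time in the order of magnitude of a coordinate. A multiplier $\rho_t$ changes a step by a random factor. If the objective enlarges each step by a much greater deterministic factor, the order of magnitude still identifies the round. The whole count can take place in an arbitrarily short interval.

### 4.1 A clock in one coordinate

A *scalar system on $[0,h]$* is a family of continuous maps $U_t:[0,h]^t\to[0,\infty)$, $t<T$, such that for some finite $\kappa>0$,
$$\kappa^{-1}q_t\le U_t(q_1,\dots,q_t)\le\kappa\max_{s\le t}q_s .$$
Given $y_1$ and a *force* $\psi$, which plays the role of a negative partial derivative, it generates
$$y_{t+1}=y_t+\rho_tU_t\big(\psi(y_1),\dots,\psi(y_t)\big). \tag{2}$$

**Lemma 4.1** (Clock)**.** *Fix a scalar system, a round $a<T$ and $\theta\in(0,h]$. For $\omega\in(0,1)$, define*
$$q_t=\theta\omega^{3(a-t)}\quad(0\le t\le a),\qquad Z_t=[\omega q_{t-1},\,q_{t-1}/\omega]\quad(1\le t\le a).$$
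*The intervals $Z_t$ are disjoint and lie in $(0,\theta\omega^2]$. Suppose $y_1=q_0$ and $\psi=q_t$ on each $Z_t$. For every positive multiplier sequence and all sufficiently small $\omega$, we have $y_t\in Z_t$ for all $t\le a$. Consequently, as $\omega\to0$,*
$$(y_1,\dots,y_a)\to0,\qquad\big(\psi(y_1),\dots,\psi(y_a)\big)\to(0,\dots,0,\theta).$$

*Proof.* The right endpoint of $Z_t$ is $\omega^2q_t$, which is below the left endpoint $\omega q_t$ of $Z_{t+1}$. Clearly $y_1\in Z_1$. If $y_s\in Z_s$ for all $s\le t<a$, then, since the $q_s$ increase,
$$\kappa^{-1}\rho_tq_t\le y_{t+1}\le\Big(1+\kappa\sum_{s<T}\rho_s\Big)q_t .$$
Hence $y_{t+1}\in Z_{t+1}$ once $\omega\le\kappa^{-1}\min_s\rho_s$ and $1/\omega\ge1+\kappa\sum_s\rho_s$. □

The lemma is pathwise. We will use Fatou's lemma to choose one deterministic $\omega$ that works with high probability, so the objective never depends on the multipliers.

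### 4.2 The lower bound

A scale-free learner responds to the clock however weak the clock is. This lets us make the example uniformly smooth.

**Theorem 4.2.** *Fix $T\ge2$, $\beta\in(0,1]$, deterministic schedules $\eta_t\ge D_t>0$, and a probability vector $w$. There are an initial point and a $C^\infty$ function $F:\mathbb R^2\to\mathbb R$ with*
$$\sup F-\inf F\le\Delta,\quad\|\nabla F\|\le G,\quad\|\nabla^2F\|\le C\lambda^{2/3}\Delta^{1/3},\quad\|\nabla^3F\|\le C\lambda,$$
*such that Algorithm 1 with β-FTRL and exact gradients satisfies*
$$\mathbb P\Big(\big\|\nabla F\big(\textstyle\sum_tw_t\mathbf x_t\big)\big\|^{[\lambda]}\ge c\,\epsilon_*\Big)\ge\frac23 .$$

*Proof.* Write points as $(\xi,y)$, and let $\hat y$ be the second coordinate of the output. Put $r=R/20$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$ and equals $1$ on $[1/1600,3/4]$.

All gradients below lie in the nonpositive quadrant, and $\mathbf g_1\ne0$. Their pairwise inner products are nonnegative, so $\|\mathbf M_t\|^2\ge V_t>0$. Since $\eta_t\ge D_t$,
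$$\mathbf z_t=-D_t\mathbf M_t/\|\mathbf M_t\|. \tag{3}$$

**Short runs.** Suppose $\sum_{t<T}W_tD_t\le r$. Take $\nabla F=-(0,\frac{\epsilon_*}2\chi(y/R))$, start at $(0,R/4)$, and set $s_0=0$. By (1), (3) and Lemma 2.4, $\hat y\in[R/4,R/2)$ with probability at least $4/5$.

**Long runs: the construction.** Otherwise, let $a$ be the last round with $\sum_{t=a}^{T-1}W_tD_t>r$. We can choose $\zeta\in(0,D_a)$ so that
$$Y=W_a\zeta\rho_a+\sum_{a<t<T}W_tD_t\rho_t$$
has mean in $[r,2r]$. Let $n_t=\sum_{s\le t}\beta^{t-s}$, and choose $\theta>0$ with $D_a\theta/\sqrt{\theta^2+n_a^2}=\zeta$. The maps
$$U_t(q)=\frac{D_tm_t}{\sqrt{m_t^2+n_t^2}},\qquad m_t=\sum_{s\le t}\beta^{t-s}q_s,$$
form a scalar system on $[0,\theta]$.

Take $q_t,Z_t$ from Lemma 4.1, and put $s_0=\theta\omega$ and $L=100\sum_{t<T}D_t$. Let $\psi:\mathbb R\to[0,\theta]$ be smooth, supported in $(0,s_0)$, and equal to $q_t$ on each $Z_t$. Let $\phi:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[0,L]$. For $\nu>0$, define a separable function by
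$$-\partial_\xi F=\nu\phi(\xi),\qquad-\partial_yF=\nu\psi(y)+\sqrt\nu\,\chi\Big(\frac{y-s_0}L\Big)+\frac{\epsilon_*}2\chi\Big(\frac{y-s_0}R\Big).$$
Start at $(0,q_0)$.

**Long runs: the trajectory.** By Lemma 2.4, the event
$$\sum_{t<T}\rho_tD_t<L,\qquad R/800<Y<R/2$$
has probability at least $1-0.01-0.1-0.2=0.69$. Fix multipliers in this event. Then $\xi_t\in[0,L]$ and $y_t<s_0+L$ for all $t\le T$.

While $y_t<s_0$, the gradient is $-\nu(1,\psi(y_t))$. By (3), the second coordinate then follows (2), independently of $\nu$. Lemma 4.1 gives $y_1,\dots,y_a\to0$ and $y_{a+1}\to\zeta\rho_a>0$ as $\omega\to0$. In particular, $y_{a+1}>s_0$ for small $\omega$.

Fix such an $\omega$. For $t>a$, the first coordinate of $-\mathbf M_t$ is $\nu n_t$, and the second is at least
$$\sqrt\nu\,\beta^{t-a-1}\chi\big((y_{a+1}-s_0)/L\big).$$
The last factor is positive and independent of $\nu$, so $\mathbf z_t\to(0,D_t)$ as $\nu\to0$. By (1),
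$$\lim_{\omega\to0}\lim_{\nu\to0}(\hat y-s_0)=Y .$$
Apply Fatou's lemma twice. For a sufficiently small deterministic $\omega$ and then all sufficiently small $\nu$, we have $\hat y-s_0\in(R/800,R/2)$ with probability at least $2/3$.

**Conclusion.** In both cases, Lemma 2.3 applies on the stated event with $h=\epsilon_*$ and $\varrho=R/1600$, giving error at least $c\epsilon_*$.

The term containing $\epsilon_*$ contributes at most $\Delta/2$ to $\sup F-\inf F$ and at most $G/2$ to the gradient norm. It contributes $O(\epsilon_*/R)=O(\lambda^{2/3}\Delta^{1/3})$ to the second derivative and $O(\epsilon_*/R^2)=O(\lambda)$ to the third. With $\omega$ fixed, the other terms contribute $o(1)$ to all four quantities as $\nu\to0$. □

Together with Proposition 3.2, this shows that the best worst-case error is $\Theta(\epsilon_*)$ for every $T\ge\max\{2,(B/\epsilon_*)^2\}$. The proof uses only the marginal laws of the multipliers. It therefore also applies if one exponential multiplier is drawn and reused throughout the run.

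## 5 How Concentrated Can the Output Be?

We now allow several candidates. A slope of height $\Delta_j$ can force error of order $\lambda^{1/3}\Delta_j^{2/3}$ at candidate $j$. Dividing the available height optimally gives
$$\max_{\sum_j\Delta_j=\Delta}\ \sum_jp_j\lambda^{1/3}\Delta_j^{2/3}=\lambda^{1/3}\Delta^{2/3}\|p\|_3 .$$
To realize this value, we must time every slope correctly and prevent the slopes from interacting through the adaptive step size.

### 5.1 Lower bounds

Timing is harder than in Section 4. The iterate may leave the slope at a random round, and an arbitrary later schedule may amplify the momentum it collected there. The next lemma handles this with an absolute constant. Its proof is in Appendix A.2.

**Lemma 5.1** (Timed slope)**.** *Let $(U_t)$ be a scalar system on $[0,h]$, let $w$ be a probability vector, and let $\ell>0$. Assume one of the following.*

*(a) We have $u_t/2\le U_t\le u_t$, where $u_t(q)=\min\{D_t,\sum_{s\le t}\bar c_{t,s}q_s\}$ for constants $\bar c_{t,s}\ge0$ and $D_t\in(0,\infty]$.*

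*(b) The vector $w$ is a point mass.*

*Then there are $y_1$ and a smooth $\psi:\mathbb R\to[0,h]$, zero outside $[0,\ell]$ and equal to $h$ on $[c_0\ell,3\ell/4]$, such that (2) satisfies*
$$\mathbb P\Big(2c_0\ell<\sum_tw_ty_t<\ell/2\Big)\ge\frac34 .$$

**Theorem 5.2.** *Fix any horizon, candidates and output distribution $p$ in Algorithm 1. In each case below, there is an instance satisfying Assumption 2.1, with $F$ bounded and $C^\infty$, on which the stated bound holds.*

*(i) For any clip-free norm-adaptive learner, with exact gradients in dimension $k+1$,*
$$\mathrm{Err}\ge c\,\epsilon_*\|p\|_3 .$$

*(ii) For coordinatewise Adam, with exact gradients in dimension $k$, the same bound holds if every candidate is a single iterate. For arbitrary candidates, it holds with $\min\{\epsilon_*,\tau\}$ in place of $\epsilon_*$.*

*(iii) For any norm-adaptive learner, clipped or not, with $\sigma>0$ and in dimension $2T^2+1$,*
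$$\mathrm{Err}\ge c\min\{\epsilon_*,\sigma\}\|p\|_\infty .$$

*Proof.* We first describe a construction shared by (i) and (ii). For $0<\bar\epsilon\le\epsilon_*$, put
$$\pi_j=p_j/\|p\|_3,\qquad h_j=\bar\epsilon\pi_j^2/4,\qquad\ell_j=R\pi_j .$$
For a scalar system specified below, let $\psi_j$ and the initial value of coordinate $j$ be given by Lemma 5.1 with $(h_j,\ell_j,w^{(j)})$. Define
$$H(\mathbf y)=-\sum_{j=1}^k\int_0^{\mathbf y[j]}\psi_j(s)\,ds .$$
Since $\sum_j\pi_j^3=1$ and $\pi_j\le1$, we have $\sup H-\inf H\le\Delta/4$ and $\|\nabla H\|\le G/4$.

Let $E_j$ be the event that the coordinate $\mathbf y[j]$ of candidate $j$ lies in $(2c_0\ell_j,\ell_j/2)$. It suffices to find an admissible $F$ such that, for every $j$,
$$\big|\partial_{\mathbf y[j]}F+\psi_j(\mathbf y[j])\big|\le h_j/2\ \text{ everywhere},\qquad\mathbb P(E_j)\ge1/2. \tag{4}$$
Indeed, $\lambda\ell_j^2\ge h_j$, so Lemma 2.3 with $\varrho=c_0\ell_j$ gives
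$$\mathrm{Err}\ge\frac{c_0^2}4\sum_jp_jh_j=\frac{c_0^2}{16}\,\bar\epsilon\,\|p\|_3 .$$

**Part (i).** Take $\bar\epsilon=\epsilon_*$ and
$$U_t(q)=\sum_{s\le t}\bar c_{t,s}q_s,\qquad\bar c_{t,s}=c_{t,s}(G/2,\dots,G/2).$$
This scalar system satisfies (a). We add one coordinate to hold the gradient norm near $G/2$. Set
$$\alpha(\mathbf y)=\sqrt{G^2/4-\|\nabla H(\mathbf y)\|^2},\qquad F_\nu(\xi,\mathbf y)=H(\mathbf y)+\alpha(\mathbf y)\,\mathrm{dist}(\xi,2\nu\mathbb Z).$$
The function $\alpha$ is smooth with bounded gradient. Thus, uniformly over points with $\xi\notin\nu\mathbb Z$,
$$\nabla F_\nu=\big(\pm\alpha,\ \nabla H+O(\nu)\big),\qquad\|\nabla F_\nu\|=G/2+O(\nu).$$

Start at $\xi_1=\nu/2$. Given the past, $\xi_{t+1}$ either equals $\xi_t$ or has a density. Hence the run almost surely avoids $\nu\mathbb Z$.

Let $\nu\to0$ along a sequence. By continuity, the learner's coefficients converge to $\bar c_{t,s}$. Induction on $t$ shows that each coordinate $\mathbf y_t[j]$ converges almost surely to the solution of (2) with force $\psi_j$. By Lemma 5.1 and Fatou's lemma, $\mathbb P(E_j)\ge2/3$ for all $j$ once $\nu$ is small.

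Fix such a $\nu$, and convolve the sawtooth $\mathrm{dist}(\cdot,2\nu\mathbb Z)$ with a narrow even mollifier. The result is smooth and $1$-Lipschitz, and takes values in $[0,\nu]$. It agrees with the sawtooth outside an arbitrarily small neighborhood of $\nu\mathbb Z$. We can therefore keep the run unchanged with probability at least $5/6$.

The resulting $F$ has $\sup F-\inf F\le\Delta/4+G\nu/2$ and $\|\nabla F\|\le G/2+O(\nu)$. Its $\mathbf y$-gradient is $\nabla H+O(\nu)$. For small $\nu$, it is admissible and satisfies (4).

**Part (ii).** Take $F=H$. Each coordinate follows the scalar system
$$U_t(q)=\frac{\eta_t\hat m_t(q)}{\sqrt{\hat v_t(q)}+\tau}.$$
If the candidates are iterates, use (b) with $\bar\epsilon=\epsilon_*$. In general, take $\bar\epsilon=\min\{\epsilon_*,\tau\}$. Then $\sqrt{\hat v_t}\le\tau$, so (a) holds with $u_t=\eta_t\hat m_t/\tau$. In both cases Lemma 5.1 gives (4).

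**Part (iii).** Put $h=\min\{\epsilon_*,\sigma\}$. On $\mathbb R\times\mathbb R^{2T^2}$, let $F(y,\boldsymbol\xi)=-\int_0^y\psi$, with $\psi:\mathbb R\to[0,h]$ chosen below. The oracle returns
$$\big(-\psi(y),\ \pm\sqrt{\sigma^2-\psi(y)^2}\,\mathbf e_I\big),$$
with an independent fair sign and a uniform index $I$. It is unbiased, has variance at most $\sigma^2$, and always has norm $\sigma$. The learner's coefficients are therefore constants $\bar c_{t,s}$.

With probability at least $3/4$, the $T$ indices are distinct. Write $q_s=\psi(y_s)$, $m=\sum_s\bar c_{t,s}q_s$ and $n^2=\sigma^2\sum_s\bar c_{t,s}^2$. On this event, the vector being clipped has squared norm
$$N^2=m^2+n^2-\sum_s\bar c_{t,s}^2q_s^2\in\big[\max\{m^2,n^2\},\ m^2+n^2\big].$$
Thus $y_t$ follows the scalar system $U_t=m\min\{1,D_t/N\}$. It satisfies (a) with
$$u_t=\min\big\{D_t,\ m\min\{1,D_t/n\}\big\}.$$
Choose $\psi$ by Lemma 5.1 for the most likely candidate, with $\ell=R$. By Lemma 2.3, that candidate has error at least $c_0^2h/2$ with probability at least $1/2$. □

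### 5.2 A matching upper bound

The exponent $3$ in part (i) cannot be improved. The learner that attains it is SGD with momentum, restarted once per candidate, with a step size inversely proportional to that candidate's probability.

**Theorem 5.3.** *Fix $p$ and let $\epsilon_p=\lambda^{1/3}\Delta^{2/3}\|p\|_3$. Suppose $T\ge kn$ for an integer $n\ge2$ satisfying*
$$n\ge(B/\epsilon_p)^2\,\|p\|_3^3\sum_jp_j^{-1}.$$
*There are a clip-free norm-adaptive learner and $k$ candidates such that $\mathrm{Err}\le30\,\epsilon_p$ under Assumption 2.1, in every dimension.*

The proof is in Appendix A.3. Combining the two bounds tells us how much randomness the output needs.

**Corollary 5.4.** *Suppose $\lambda^{1/3}\Delta^{2/3}\le G$ and $0<\epsilon\le\epsilon_*$. If Algorithm 1 with a clip-free norm-adaptive learner guarantees $\mathrm{Err}\le\epsilon$ under Assumption 2.1 in every dimension, then*
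$$\max_jp_j\le\frac{\epsilon}{c\epsilon_*},\qquad\log_2k\ge\mathsf H(p)\ge\frac32\log_2\frac{c\epsilon_*}{\epsilon},$$
*where $\mathsf H$ is Shannon entropy in bits. Conversely, $k=O((\epsilon_*/\epsilon)^{3/2})$ candidates and $T=O(B^2\Delta\lambda^{1/2}\epsilon^{-7/2})$ rounds suffice.*

*Proof.* We have $\|p\|_3\ge\max_jp_j$, and Jensen's inequality gives $\|p\|_3^3=\mathbb E[p_J^2]\ge2^{-2\mathsf H(p)}$. Now apply Theorem 5.2(i). For the converse, use Theorem 5.3 with uniform $p$, $k=\lceil(30\epsilon_*/\epsilon)^{3/2}\rceil$ and $n=\lceil(B/\epsilon_p)^2\rceil$. □

This number of rounds is the optimal complexity of Zhang & Cutkosky (2024). With the other parameters fixed, the rate $T^{-2/7}$ thus requires $\Omega(T^{3/7})$ candidates in this class, and that many suffice. At this rate, the last iterate can be given probability at most $O(T^{-2/7})$.

## 6 Discussion

The fixed error found by Anonymous is a limitation of β-FTRL with a prescribed output. Retuning, boundedness, smoothness and exact gradients do not remove it. Clip-free FTRL has an error of at least the same order on Lipschitz objectives. In both examples, the objective recovers the round number despite the random scaling.

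Our results have the following limits.

- The output must be chosen independently of the run. Selection using observed gradients is not covered, nor are learners whose coefficients depend on inner products of gradients.
- For learners that clip the whole vector, we prove a bound with $\|p\|_\infty$. This agrees with $\|p\|_3$ for a single candidate. We do not know whether the $\|p\|_3$ bound holds for these learners in general.
- Only Theorem 4.2 gives uniform bounds on higher derivatives. The curvature in Theorem 5.2 depends on the algorithm and the horizon.
- The clock uses exact arithmetic and a coordinate free of oracle noise. The examples limit worst-case guarantees under Assumption 2.1, and do not describe typical training runs.

## References

Kwangjun Ahn and Ashok Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. arXiv:2405.18199, 2024.

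Kwangjun Ahn, Zhiyu Zhang, Yunbum Kook, and Yan Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. arXiv:2402.01567, 2024.

Anonymous. Online learning meets Adam: The road of interpretable adaptive optimizer design. Manuscript under double-blind review.

Yair Carmon, John C. Duchi, Oliver Hinder, and Aaron Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Ashok Cutkosky, Harsh Mehta, and Francesco Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Yoel Drori and Ohad Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020. arXiv:1910.01845.

Simon S. Du, Chi Jin, Jason D. Lee, Michael I. Jordan, Barnabás Póczos, and Aarti Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

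Meixuan He, Yuqing Liang, Jinlan Liu, and Dongpo Xu. Convergence of Adam for non-convex objectives: Relaxed hyperparameters and non-ergodic case. arXiv:2307.11782, 2023.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

Ping Li and Vincent Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton-Schulz iterations. arXiv:2610.34158, 2026.

Zijian Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

John Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 1954.

Yan-Feng Xie, Yu-Jie Zhang, Peng Zhao, and Zhi-Hua Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

Qinzi Zhang and Ashok Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

## A Technical Proofs

### A.1 Proof of Proposition 3.2

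We record two facts that are also used in Appendix A.3. The first is the random-scaling identity (Zhang & Cutkosky, 2024, Lemma 3.1), which follows by integration by parts in $\rho_t$:
$$\mathbb E[F(\mathbf x_{t+1})-F(\mathbf x_t)]=\mathbb E\langle\mathbf g_{t+1},\mathbf z_t\rangle. \tag{5}$$

For the second, consider $n\ge2$ consecutive rounds, relabeled $1,\dots,n$. Let $\beta=1-1/n$ and $\mathbf M_n=\sum_{t\le n}\beta^{n-t}\mathbf g_t$, and let $\hat{\mathbf x}$ be the average with weights proportional to $\beta^{n-t}$. Then
$$\mathbb E\|\nabla F(\hat{\mathbf x})\|^{[\lambda]}\le\frac2n\mathbb E\|\mathbf M_n\|+\frac{2\sigma}{\sqrt n}+2\lambda n\sum_{t<n}\mathbb E\|\mathbf z_t\|^2. \tag{6}$$
To see this, use these weights as the law of $\mathbf X$ in Definition 2.2. Their normalizing constant is $n(1-\beta^n)\ge n/2$. The noise in $\mathbf M_n$ is a sum of martingale differences, with second moment at most $n\sigma^2$. Finally, the variance of $\mathbf X$ is at most
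$$\max_{t\le n}\|\mathbf x_t-\mathbf x_1\|^2\le n\sum_{t<n}\rho_t^2\|\mathbf z_t\|^2,$$
where $\rho_t$ is independent of $\mathbf z_t$ and $\mathbb E\rho_t^2=2$.

Now set $\mathbf x_0=\mathbf x_1$ and $\mathbf z_0=0$. Theorem 9 of Ahn & Cutkosky (2024) states that standard β-FTRL satisfies
$$\sum_{s\le t}\beta^{t-s}\langle\mathbf g_s,\mathbf z_{s-1}-\mathbf u\rangle\le4D\sqrt{V_t}\qquad\text{for all }\|\mathbf u\|\le D .$$
Let $Q_t=\sum_{s\le t}\beta^{t-s}\mathbb E[F(\mathbf x_s)-F(\mathbf x_{s-1})]$. Maximizing over $\mathbf u$ and using (5) gives
$$Q_t\le4DB\sqrt T-D\,\mathbb E\|\mathbf M_t\|.$$
Therefore
$$-\Delta\le\mathbb EF(\mathbf x_T)-F(\mathbf x_0)=Q_T+(1-\beta)\sum_{t<T}Q_t\le8DB\sqrt T-D\,\mathbb E\|\mathbf M_T\|.$$
Substituting into (6) with $n=T$,
$$\mathrm{Err}\le\frac{2\Delta}{DT}+2\lambda D^2T^2+\frac{18B}{\sqrt T}=4\lambda^{1/3}\Delta^{2/3}+\frac{18B}{\sqrt T}.$$
Since also $\mathrm{Err}\le G$, the claim follows. □

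### A.2 Proof of Lemma 5.1

Rescale so that $h=\ell=1$. Write $\hat y=\sum_tw_ty_t$, and put
$$K=3200,\qquad r=\frac1{40(K+1)},\qquad c_0=\frac r{320}.$$
We first analyze two idealized processes, which obey (2) with prescribed forces.

- In a *direct start*, $y_1=r$ and the force in round $t$ is $\mathbf 1\{y_t<1\}$.
- In a *release at $(a,\theta)$*, where $a<T$ and $\theta\in(0,1]$, we have $y_t=0$ for $t\le a$. The force is $0$ before round $a$, is $\theta$ in round $a$, and is $\mathbf 1\{y_t<1\}$ afterward.

We show that one of these processes satisfies
$$\mathbb P(r/160<\hat y<1/2)\ge4/5, \tag{7}$$
and then approximate it using the clock. Intervals of rounds are integer intervals, and $\mathbf 1_I$ denotes the indicator sequence of $I$. The maps $u_t$ and $U_t$ read only the first $t$ entries of a sequence.

**Case (a), step 1: a covering bound.** Each $u_t$ is nondecreasing and subadditive in the force sequence. For an interval $I=[s,b]$, define
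$$L[I]=\sum_{t=s}^{b-1}u_t(\mathbf 1_I),\qquad A[I]=\sum_{t<T}W_tu_t(\mathbf 1_I).$$
The first quantity measures the distance traveled while the force acts. The second measures its total effect on the output, including all later momentum. Call $I$ *short* if $L[I]\le1/20$. Let $b^+(s)$ be the last $b\in[s,T]$ with $L[s,b]<160$.

We claim that if every short interval contained in $[s,T]$ has $A<r$, then
$$A[s,b^+(s)]\le Kr. \tag{8}$$
Partition $[s,b^+(s)]$ into at most $K$ intervals according to the value of $\lfloor20L[s,t]\rfloor$. If $[i,j]$ is one of them, monotonicity gives
$$L[i,j]\le L[s,j]-L[s,i]<1/20 .$$
So every part is short, and subadditivity of $A$ proves (8).

**Step 2: leaving the slope.** Let $s=1$ for a direct start and $s=a+1$ for a release. Since $y_t$ is nondecreasing, the rounds $t\ge s$ with $y_t<1$ form an interval $[s,b]$, where $b=s-1$ means that it is empty.

If $b>b^+(s)$, then $b^+(s)<T$ and
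$$1>y_{b^+(s)+1}\ge\frac12\sum_{t=s}^{b^+(s)}\rho_tu_t(\mathbf 1_{[s,T]}).$$
The sum has deterministic coefficients and mean $L[s,b^+(s)+1]\ge160$. Lemma 2.4 gives
$$\mathbb P\big(b>b^+(s)\big)\le1/20. \tag{9}$$

**Step 3: choosing the process.** Suppose first that no short interval has $A\ge r$, and use a direct start. Then $\hat y\ge r$. Outside the event in (9),
$$\hat y\le r+\sum_{t<T}W_t\rho_tu_t(\mathbf 1_{[1,b^+(1)]}).$$
By (8), the right side has mean at most $(K+1)r=1/40$. It is therefore below $1/2$ except with probability at most $1/20$. This proves (7).

Otherwise, choose a short interval $I=[a,b^-]$ with $A[I]\ge r$ and with $a$ as large as possible. Since $A[T,T]=0$, we have $a<T$. If $A[a,a]\le r$, set $\theta=1$. If not, use continuity to choose $\theta\in(0,1)$ with
$$\sum_{t<T}W_tu_t(\theta\mathbf 1_{\{a\}})=r .$$
Use a release at $(a,\theta)$. Its force sequence is $\theta\mathbf 1_{\{a\}}+\mathbf 1_{[a+1,b]}$.

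*Upper bound on $\hat y$.* By maximality of $a$, (8) applies with $s=a+1$. Outside the event in (9),
$$\hat y\le\sum_{t<T}W_t\rho_t\Big(u_t(\theta\mathbf 1_{\{a\}})+u_t(\mathbf 1_{[a+1,b^+(a+1)]})\Big).$$
The right side has mean at most $(K+1)r=1/40$. Hence $\mathbb P(\hat y\ge1/2)\le1/10$.

*Lower bound on $\hat y$.* If $\theta<1$, the force sequence always dominates $q=\theta\mathbf 1_{\{a\}}$. If $\theta=1$, then
$$y_{b^-}\le\sum_{t=a}^{b^--1}\rho_tu_t(\mathbf 1_I).$$
Since $I$ is short, this is below $1$ with probability at least $19/20$. On that event, the force sequence dominates $q=\mathbf 1_I$.

In either case, with probability at least $19/20$,
$$\hat y\ge\frac12\sum_{t<T}W_t\rho_tu_t(q).$$
The sum has mean at least $r$, so by Lemma 2.4 it exceeds $r/80$ with probability at least $19/20$. Thus $\mathbb P(\hat y\le r/160)\le1/10$, which completes (7).

**Case (b).** Discard the rounds after the selected iterate, so that $\hat y=y_T$. Define
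$$\mu(a,\theta)=\sum_{t<T}U_t\big(\theta\mathbf 1_{\{a\}}+\mathbf 1_{[a+1,T]}\big).$$
This is continuous in $\theta$, with $\mu(a,0)=\mu(a+1,1)$ and $\mu(T,1)=0$.

If $\mu(1,1)\le r$, use a direct start and put $Y=r+\sum_{t<T}\rho_tU_t(\mathbf 1_{[1,T]})$. Otherwise, take the last $a$ with $\mu(a,1)>r$, and choose $\theta\in(0,1]$ with $\mu(a,\theta)\in[r,2r]$. Use a release at $(a,\theta)$ and put
$$Y=\sum_{t<T}\rho_tU_t\big(\theta\mathbf 1_{\{a\}}+\mathbf 1_{[a+1,T]}\big).$$
In both cases, $Y<1$ implies that the process never leaves the slope, so $y_T=Y$. Lemma 2.4 and Markov's inequality give $\mathbb P(Y\le r/160)\le1/40$ and $\mathbb P(Y\ge1/2)\le4r$. This proves (7).

**Realizing the process.** For $0<\omega<c_0$, choose a smooth $\psi_\omega:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$ and equals $1$ on $[\omega,1-\omega]$. For a direct start, take $y_1=r$. For a release, take $y_1=q_0$ and also require $\psi_\omega=q_t$ on the intervals $Z_t\subset(0,\omega^2]$ of Lemma 4.1.

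Almost surely, the idealized process never equals $1$, because each step either is zero or has a conditional density. It is positive from round $1$ in a direct start, and from round $a+1$ in a release. Fix positive multipliers with these properties, and let $\omega\to0$.

In a release, Lemma 4.1 shows that positions and forces converge to the idealized ones through round $a$. In every remaining round, the limiting position lies in $(0,1)\cup(1,\infty)$, so the force eventually equals its idealized value. Continuity of $U_t$ and induction give convergence of the whole trajectory. By (7) and Fatou's lemma, some deterministic $\omega$ gives $\mathbb P(2c_0<\hat y<1/2)\ge3/4$. □

### A.3 Proof of Theorem 5.3

Divide the first $kn$ rounds into $k$ blocks of length $n$. Put
$$\beta=1-\frac1n,\qquad\Gamma_j=\frac{\epsilon_p}{\lambda\Delta p_j},\qquad\gamma_j=\frac{\Gamma_j}{n^2}.$$
Relabel the rounds of block $j$ as $1,\dots,n$, and set
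$$\mathbf M_0=0,\qquad\mathbf M_t=\beta\mathbf M_{t-1}+\mathbf g_t,\qquad\mathbf z_t=-2\beta\gamma_j\mathbf M_t\quad(t<n).$$
In the last round of each block, and in any leftover rounds, use $\mathbf z_t=-\frac{\Delta}{kGB}\mathbf g_t$. This learner is clip-free and norm-adaptive. Candidate $j$ is the average over block $j$ with weights proportional to $\beta^{n-t}$.

Let $\Delta_j$ be the expected decrease of $F$ from the first to the last iterate of block $j$. Each step between blocks changes $\mathbb EF$ by at most $\Delta/k$, so $\sum_j\Delta_j\le2\Delta$.

Within a block, expanding $\|\mathbf M_{t+1}\|^2$ gives
$$\langle\mathbf g_{t+1},\mathbf z_t\rangle=\gamma_j\big(\beta^2\|\mathbf M_t\|^2+\|\mathbf g_{t+1}\|^2-\|\mathbf M_{t+1}\|^2\big).$$
Define
$$X_j=\frac1{n^2}\,\mathbb E\Big[\|\mathbf M_n\|^2+\frac1n\sum_{t<n}\|\mathbf M_t\|^2\Big].$$
Sum the identity over $1\le t<n$, and use (5), $\mathbf M_1=\mathbf g_1$ and $1-\beta^2\ge1/n$. This yields
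$$\Gamma_jX_j\le\Delta_j+\Gamma_jB^2/n .$$
Since $\epsilon_p^3=\lambda\Delta^2\|p\|_3^3$, the hypothesis on $n$ is equivalent to $\sum_j\Gamma_jB^2/n\le\Delta$. Hence $\sum_j\Gamma_jX_j\le3\Delta$.

Applying (6) to each block,
$$\mathrm{Err}\le2\sum_jp_j\sqrt{X_j}+\frac{2\sigma}{\sqrt n}+8\lambda\sum_jp_j\Gamma_j^2X_j .$$
We bound the three terms separately.

- By Cauchy–Schwarz, the first is at most $2\big(3\Delta\sum_jp_j^2/\Gamma_j\big)^{1/2}=2\sqrt3\,\epsilon_p$.
- Cauchy–Schwarz also gives $\|p\|_3^3\sum_jp_j^{-1}\ge1$. Thus $n\ge(B/\epsilon_p)^2$, and the second is at most $2\epsilon_p$.
- Since $\lambda p_j\Gamma_j=\epsilon_p/\Delta$, the third is at most $24\epsilon_p$.

Their sum is less than $30\epsilon_p$. □
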